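\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{\Large\bf Nonlinearity and solvability of mean-field anticipated BSDEs driven by fractional Brownian motion}
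\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar mean-field anticipated backward stochastic differential equations driven by fractional Brownian motion with $H>1/2$, in the divergence sense, whose generator contains conditional expectations of future values. The anticipation times are bounded away from zero. The data are bounded and of Fourier type, for instance smooth periodic functions of the noise. Let the generator be $\Phi(Y_t)+\psi$, where $\Phi$ is Lipschitz and $\psi$ is a Lipschitz function of the anticipated terms. We prove that an adapted solution exists for all $\psi$ and all such data if and only if $\Phi$ is \emph{not} affine. If $\Phi$ is affine, there is at most one solution, and an explicit smooth example has none. Otherwise there is always a continuum of solutions with bounded $Y$, and their paths can be taken continuous if $\Phi$ is affine on no interval. The existence theorem extends to generators that also involve the present value of $Z$ and the present law of the solution, under a condition expressed by the distance from $\Phi$ to the affine functions.
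\end{abstract}

\textbf{Keywords}: Mean-field BSDE; Anticipated BSDE; Fractional Brownian motion; Divergence integral; Convex integration.

\textbf{2020 Mathematics Subject Classification}: 60H10, 60G22, 60H07, 93B05.

\section{Introduction}

Let $B$ be a fractional Brownian motion (fBm) with Hurst parameter $H\in(1/2,1)$, that is, a continuous centered Gaussian process with
\[
\E(B_tB_s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big).
\]
It is not a Markov process: the best prediction of $B_{t+\delta}$ at time $t$ uses the whole path up to $t$.

The theory of nonlinear backward stochastic differential equations (BSDEs) began with Pardoux and Peng \cite{PP}. Peng and Yang \cite{PY} allowed the generator to depend on conditional expectations of future values, and Buckdahn, Li and Peng \cite{BLP} allowed it to depend on the law of the solution. Nonlinear BSDEs driven by fBm were first solved by Hu and Peng \cite{HP}; see also Maticiuc and Nie \cite{MN}, and Bender \cite{B} and Fan and Wu \cite{FW} for more general Gaussian noises. In these works on Gaussian noise the nonlinear equation is solved among processes $u(t,\eta_t)$, where $\eta$ is one fixed Gaussian process. Outside this class there are real obstacles. Bender and Viitasaari \cite{BV} showed that a linear fractional BSDE with deterministic coefficients has no solution for some square integrable terminal value.

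Wen and Shi \cite{WS} introduced anticipated BSDEs driven by fBm, and Douissi, Wen and Shi \cite{DWS} introduced the mean-field version. We consider the equation of \cite{DWS} in the form
\begin{equation}\label{eq}
\left\{\begin{aligned}
&Y_t=\xi+\int_t^T\E'\big[f(s,X_s,Y'_s,Z'_s,Y_s,Z_s,\Theta_s)\big]ds-\int_t^TZ_s\,dB_s,&&t\in[0,T];\\
&Y_t=g_t,\qquad Z_t=\tilde g_t,&&t\in(T,T+K],
\end{aligned}\right.
\end{equation}
where
\[
\Theta_s=\big(Y'_{s+\delta(s)},\ Z'_{s+\zeta(s)},\ \E[Y_{s+\delta(s)}|\cF_s],\ \E[Z_{s+\zeta(s)}|\cF_s]\big).
\]
The stochastic integral is the divergence integral, $(Y',Z')$ is an independent copy of $(Y,Z)$, and $\E'$ averages over that copy. The fixed point arguments of \cite{WS,DWS} take place among functions of $(t,\eta_t)$. However, $\E[u(\eta_{t+\delta})|\cF_t]$ is in general not a function of $\eta_t$. So once the conditional expectations are really present, \eqref{eq} is path dependent, and one has to ask whether it has any adapted solution.

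We show that the answer depends on how nonlinear $f$ is in the present value $Y_s$, and that \emph{nonlinearity is what makes the equation solvable}. Throughout, $\delta$ and $\zeta$ are bounded away from zero and the data are bounded and of Fourier type; see (H1) and (H2) below. For a Lipschitz function $\Phi:\R\to\R$ put
\[
\kappa(\Phi)=\inf_{\ell\text{ affine}}\ \sup_{y\in\R}|\Phi(y)-\ell(y)|\in[0,\infty].
\]

First, let $f=f(t,x,y',z',y,z,v)$ be a Lipschitz generator. We prove in Theorem \ref{main} that \eqref{eq} has a continuum of solutions in each of two cases:
\begin{itemize}
\item $\kappa(\Phi)=\infty$, and $f-\Phi(y)$ is bounded in $(y',y)$, locally uniformly in the other variables;
\item $\sup|f-\Phi(y)-\psi(t,x,v)|<\kappa(\Phi)<\infty$ for some $\psi$ that is Lipschitz in $v$.
\end{itemize}
There is no restriction on $T$, on the Lipschitz constants or on the size of the data, and $\xi$ may be path dependent. The process $Y$ is bounded, and it is continuous outside a finite set of deterministic times.

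Second, if $f=\Phi(y)+\psi(t,x,v)$ and $\Phi$ is affine on no interval, we obtain solutions that are continuous on all of $[0,T]$ (Theorem \ref{cont}).

Finally, for every affine $\Phi$ we give a smooth, arbitrarily small $\psi$ for which the equation with terminal data $\cos B_t$ has no solution (Theorem \ref{aff}). Thus the constant $\kappa(\Phi)$ above is optimal, and the Lipschitz conditions of \cite{WS,DWS} alone do not imply existence. For generators $\Phi(y)+\psi$ we get a complete alternative: existence for all $\psi$ and all data holds exactly when $\Phi$ is not affine, and uniqueness holds exactly when it is (Corollary \ref{dich}).

The proof treats $Z$ as a control that steers $Y$ to $\xi$. Because the increments of $B$ are correlated with the past, an arbitrarily small adapted integrand can create an oscillation of order one in $Y$, hold it, and remove it again. Such oscillations replace $\Phi$ by any function between its convex and concave envelopes. Using oscillations in this way is the idea of convex integration \cite{N,DS}, and of the method of Agrachev and Sarychev \cite{AS} in control theory. Correcting the error on a geometric sequence of time intervals goes back to Lebeau and Robbiano \cite{LR}. Our task is to realize the oscillations by adapted divergence integrals, with errors that are small \emph{uniformly in $\omega$}.

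Section 2 sets up a calculus for functionals with bounded frequencies. The existence theorem is proved in Section 3, and continuous solutions are constructed in Section 4. Section 5 treats the affine case.

\section{Preliminaries}

\subsection{Fractional Brownian motion}

Fix $T,K>0$ and put $S=T+K$ and $\alpha=H-\frac12$. Let $(\cF_t)$ be the completed filtration of $B$. Write $L^2=L^2(0,S;\R)$, and $|h|_2$, $|h|_\infty$ for the Lebesgue norms. With $\phi(x)=H(2H-1)|x|^{2H-2}$, set
\[
\langle h,k\rangle=\int_0^S\!\!\int_0^S\phi(u-r)h(u)k(r)\,du\,dr,\qquad \|h\|^2=\langle h,h\rangle .
\]
Let $\cH$ be the completion of $L^2$ for this norm, let $B(h)$ be the Wiener integral, and let $P_th=h\one_{[0,t]}$. By Schur's test, for every interval $I$,
\begin{equation}\label{schur}
\|h\one_I\|\le C|I|^{\alpha}|h|_2 .
\end{equation}
The divergence is the adjoint of the Malliavin derivative, so it is a closed operator; see \cite{Nu}. We write $\int_s^tZ\,dB$ for the divergence of $Z\one_{[s,t]}$. The notation includes the assertion that $Z\one_{[s,t]}$ is in its domain. We use two known facts.

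\begin{proposition}\label{known}
{\rm(i) (Bender and Viitasaari \cite[Section 5]{BV})} $P_t$ extends to a bounded operator on $\cH$.

{\rm(ii) (Gripenberg and Norros \cite{GN})} For $s>0$ and a step function $h$, $\E[B(h)|\cF_s]=B(\cR_sh)$, where $\cR_sh$ vanishes after $s$ and
\[
\cR_sh(u)=h(u)+\frac{\sin\pi\alpha}{\pi}\int_s^S\frac{r^\alpha(r-s)^\alpha}{u^\alpha(s-u)^\alpha}\,\frac{h(r)}{r-u}\,dr,\qquad 0<u<s .
\]
\end{proposition}

For each $\eps>0$, the operators $\cR_s$ with $s\ge\eps$ are uniformly bounded on $L^2$. Indeed, for $u\le s/2$ the kernel is at most $C_\eps u^{-\alpha}$, which is square integrable. For $u>s/2$ it is at most $C_\eps(y/x)^\alpha/(x+y)$, where $x=s-u$ and $y=r-s$. This homogeneous kernel is bounded on $L^2(0,\infty)$ because $\int_0^\infty y^{\alpha-1/2}(1+y)^{-1}dy<\infty$ \cite[Theorem 319]{HLP}. Hence (ii) holds for all $h\in L^2$.

Put $\ee(h)=e^{iB(h)}$ and $\cE(h)=e^{\|h\|^2/2}\ee(h)$. Then
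\begin{equation}\label{gauss}
\E[\ee(h)\cE(-k)]=e^{\langle h,k\rangle-\|h\|^2/2},\qquad
\E[\ee(h)|\cF_s]=e^{-\|h-\cR_sh\|^2/2}\,\ee(\cR_sh).
\end{equation}

\subsection{Functionals with bounded frequencies}

Let $\cA$ be the set of random variables $A=\int\ee(h)\,m(dh)$, where $m$ is a finite complex Borel measure carried by a ball of $L^2$. We call the points of a set carrying $m$ the \emph{frequencies} of $A$. The measure is determined by $A$, since
\[
\E\big[Ae^{B(k)-\|k\|^2/2}\big]=\int e^{i\langle h,k\rangle}e^{-\|h\|^2/2}m(dh).
\]
The total variation $\|A\|_\cA$ of $m$ is a submultiplicative norm, and it dominates the norm $\|A\|_\infty$ of $L^\infty(\Omega)$. This is a version of the Fresnel algebra of \cite{AH}. Let $\cA_t$ be the subalgebra whose frequencies vanish after $t$, and let $\bar\cA_t$ be the closure of its real elements in $L^\infty(\Omega)$.

Let $\cP$ be the algebra of real processes $G$ with $G_t\in\cA_t$ whose measures form a measurable kernel in $t$, have uniformly bounded total variation, and are carried by a common ball. For a measurable process put
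\[
\|G\|_I=\Big(\int_I\|G_t\|_\infty^2\,dt\Big)^{1/2}.
\]
Let $\bS$ be the closure of $\cP$ for $\|\cdot\|_{[0,S]}$, and let $\bS_u\subset\bS$ be its closure for $\sup_t\|G_t\|_\infty$. Processes given on a subinterval are extended by zero.

We fix a jointly measurable version of $(t,h)\mapsto h(t)$, namely $\lim_nn\int_{t-1/n}^th$ where the limit exists and $0$ elsewhere. With $w_t(h)=\exp(\frac12\|P_th\|^2-\frac12\|h\|^2)$, define
\[
\pi_tA=\int\ee(P_th)\,m(dh),\qquad Q_tA=\int w_t(h)\ee(P_th)\,m(dh),
\]
\[
Z^A_t=\int ih(t)\,w_t(h)\ee(P_th)\,m(dh).
\]
These operations commute with complex conjugation. The operator $Q_t$ is the quasi-conditional expectation of Hu and {\O}ksendal \cite{HO}, since $Q_t\cE(h)=\cE(P_th)$.

\begin{lemma}\label{calc}
Let $A\in\cA$ and $s\le t$. The constants below depend only on $H$, $S$ and a bound for the $L^2$ norms of the frequencies.
\begin{itemize}
\item[\rm(i)] $\pi_t$ is a multiplicative contraction, and $\pi_t=Q_t=\mathrm{id}$ on $\cA_t$. Moreover $Q_sQ_t=Q_s$ and $Z^{Q_tA}=Z^A\one_{[0,t]}$.
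\item[\rm(ii)] $\|Q_tA\|_\cA+\|Z^A\|_{[0,S]}\le C\|A\|_\cA$. If $A\in\cA_t$, then $\|Q_sA-\pi_sA\|_\cA\le C(t-s)^\alpha\|A\|_\cA$.
\item[\rm(iii)] $Q_tA-Q_sA=\int_s^tZ^A\,dB$, and $t\mapsto Q_tA$ has a continuous version. If $A$ is real, then $Z^A\in\bS$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the definitions. Part (ii) follows from \eqref{schur} and Minkowski's inequality. For (iii), let $k\in L^2$ and $\hat k(r)=\int_0^S\phi(r-u)k(u)du$. Since $\E[\cE(P_rh)\cE(k)]=e^{-\langle P_rh,k\rangle}$, we have
\[
\E\big[(\cE(P_th)-\cE(P_sh))\cE(k)\big]=\E\int_s^t ih(r)\cE(P_rh)\cdot i\hat k(r)\cE(k)\,dr .
\]
Integrate this against $e^{-\|h\|^2/2}m(dh)$. The result is the duality relation that defines the divergence, tested on $\cE(k)$. These test variables span a dense subspace of $\mathbb D^{1,2}$, so the identity in (iii) follows. By \eqref{schur}, $\|Q_tA-Q_sA\|_{L^p}=O((t-s)^\alpha)$ for every $p<\infty$, and Kolmogorov's criterion gives continuity. Finally, restricting $Z^A$ to the times where $\int|h(t)|\,|m|(dh)\le n$ gives elements of $\cP$ that converge to $Z^A$.
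\end{proof}

\begin{lemma}\label{closure}
Let $G$ be a finite vector of elements of $\bS$.
\begin{itemize}
\item[\rm(i)] If $u$ is continuous with linear growth and $N$ is a measurable vector process with $\|N\|_{[0,S]}<\infty$, then $\E'[u(t,G_t,N'_t)]$ belongs to $\bS$.
\item[\rm(ii)] The components of $\int_0^tG_r\,dr$ belong to $\bar\cA_t$, and as processes they belong to $\bS_u$.
\item[\rm(iii)] If $\delta$ satisfies {\rm(H1)} below, the components of $\E[G_{t+\delta(t)}|\cF_t]$, $t\le T$, belong to $\bS$.
\end{itemize}
If $G$ has components in $\bS_u$ and $N$ is bounded, then the process in {\rm(i)} is in $\bS_u$, and so are the restrictions to $[T/2,T]$ of those in {\rm(iii)}.
\end{lemma}

\begin{proof}
(i) Suppose first that $G$ has components in $\cP$ or $\bS_u$ and that $N$ is bounded. Approximate $u$ by polynomials, uniformly on a large box. The factors containing $N'$ become bounded measurable functions of $t$, so the process is in $\bS_u$. In general choose $G^n$ in $\cP$ with $\sum_n\|G^n-G\|_{[0,S]}<\infty$, replace $N_t$ by $0$ when $\|N_t\|_\infty>n$, and use dominated convergence in $t$.

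(ii) For $G\in\cP$, integrate the measures. Then pass to the limit.

(iii) For $G\in\cP$, the process is bounded. Its restriction to $[\eps,T]$ is in $\cP$, by \eqref{gauss} and the uniform bound on $\cR_s$. So it is in $\bS$. The map in (iii) is continuous for both norms, by (H1), and the general case follows.
\end{proof}

We call $b>0$ a \emph{regular time} for $G\in\bS$ if for every $\eps>0$ there is $G^*\in\cP$ with
\begin{equation}\label{reg}
\int_t^b\|G_r-G^*_r\|_\infty\,dr\le\eps(b-t)\qquad\text{for all }t<b .
\end{equation}
It is enough to have this for $t$ near $b$, since we may use a different approximation away from $b$. Every time is regular for elements of $\bS_u$. For $G\in\bS$ almost every time is regular: take $G^n\in\cP$ with $\|G_t-G^n_t\|_\infty\to0$ for a.e.\ $t$, and apply Lebesgue's differentiation theorem to each of these functions of $t$.

\begin{definition}
Let $I=[a,b]$, let $A\in\cA_b$ be real and let $F\in\cP$. The \emph{elementary triple} $(Y,Z,F)$ with terminal value $A$ and drift $F$ is given by
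\[
Y_t=Q_t\Big(A+\int_t^bF_r\,dr\Big),\qquad Z=Z^{A+\int_IF_rdr},\qquad t\in I.
\]
An \emph{admissible triple} is a limit of elementary triples for the norm $\sup_{t\in I}\|Y_t\|_\infty+\|Z\|_I+\|F\|_I$.
\end{definition}

An admissible triple has $Y\in\bS_u$ with continuous paths, $Y_t\in\bar\cA_t$, and $Z,F\in\bS$. By Lemma \ref{calc} and closedness of the divergence, it satisfies $dY=-F\,dt+Z\,dB$. Its restriction to a subinterval is admissible. For an elementary triple, $Y_s=Q_s(Y_t+\int_s^tF_rdr)$, and hence
\begin{equation}\label{good}
\|\pi_sY_t-Y_s\|_\cA\le C(t-s)^\alpha,\qquad s\le t .
\end{equation}

\begin{lemma}\label{xi}
Let $\xi=\int\ee(h)m(dh)$ be real, where $m$ is carried by functions vanishing after $T$ and
\begin{equation}\label{mom}
\int(1+|h|_\infty^2)\,|m|(dh)<\infty .
\end{equation}
Then $\pi_t\xi=\int\ee(P_th)m(dh)$ is the first component of an admissible triple $(\pi\xi,Z^*,F^*)$ on $[0,T]$, with $Z^*,F^*\in\bS_u$.
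\end{lemma}

\begin{proof}
Let $c_h(t)=h(t)\int_0^t\phi(t-r)h(r)dr$, which is the derivative of $\frac12\|P_th\|^2$. Then $|c_h|\le C|h|_\infty^2$ and
\[
Q_t\Big(\ee(h)+\int_t^Tc_h(r)\ee(P_rh)dr\Big)=\cE(P_th)\Big(e^{-\|h\|^2/2}+\int_t^Tc_h(r)e^{-\|P_rh\|^2/2}dr\Big)=\ee(P_th).
\]
Take $F^*_t=\int c_h(t)\ee(P_th)m(dh)$ and $Z^*_t=\int ih(t)\ee(P_th)m(dh)$. Restricting $m$ to $\{|h|_\infty\le n\}$ gives elementary triples. They converge uniformly by \eqref{mom}.
\end{proof}

\section{Existence}

We make the following assumptions.

\begin{itemize}
\item[(H1)] The functions $\delta,\zeta:[0,T]\to[\delta_0,\infty)$ are continuous, where $\delta_0>0$, and $t+\delta(t)\le S$, $t+\zeta(t)\le S$. There is $C$ such that, for all measurable $u\ge0$,
\[
\int_0^T\big[u(s+\delta(s))+u(s+\zeta(s))\big]ds\le C\int_0^Su(s)\,ds .
\]
\item[(H2)] The processes $g$, $\tilde g$ and the finitely many components of $X$ belong to $\bS_u$. The variable $\xi$ is as in Lemma \ref{xi}.
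\item[(H3)] The function $f(t,x,y',z',y,z,v)$, with $v\in\R^4$, is continuous. It is Lipschitz in $(y',z',y,z,v)$, uniformly in $(t,x)$.
\item[(H4)] There is a Lipschitz function $\Phi:\R\to\R$ for which one of the following holds.
\begin{itemize}
\item[(a)] $\kappa(\Phi)=\infty$, and $f-\Phi(y)$ is bounded whenever the variables other than $(y',y)$ stay in a bounded set.
\item[(b)] $\sup|f-\Phi(y)-\psi(t,x,v)|<\kappa(\Phi)<\infty$ for some $\psi$ satisfying (H3).
\end{itemize}
\end{itemize}
We write $L\ge1$ for a common Lipschitz constant of $f$ and $\Phi$, and $\kappa=\kappa(\Phi)$.

\begin{example}
Constant $\delta,\zeta\in(0,K]$ satisfy (H1). Let $\eta_t=\eta_0+\int_0^tb_sds+\int_0^t\sigma_sdB_s$, with bounded deterministic $b$ and $\sigma$. Then $u(\eta_t)$ is in $\bS_u$ whenever $u$ is a uniform limit of Fourier transforms of finite measures. This covers continuous periodic functions, and continuous functions with a finite limit as $|x|\to\infty$. One may take $\xi=u(\eta_{t_1},\dots,\eta_{t_n})$ with $t_i\le T$, where $u$ is smooth and periodic or is a Schwartz function.

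For $\bar r>r$ and any $\psi$ satisfying (H3), the generator $-ry-\mu z+(\bar r-r)(y-z)^-+\psi$ satisfies (H4)(a). The generator $\sin y+\frac12\cos(y'+z+v_3)+\psi$ satisfies (H4)(b).
\end{example}

\begin{definition}
A \emph{solution} of \eqref{eq} is a pair of adapted processes $Y,Z\in L^2(\Omega\times[0,S])$ such that \eqref{eq} holds almost surely for every $t$.
\end{definition}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)}. For every $y_0$ in some interval of positive length, \eqref{eq} has a solution with $Y_0=y_0$, with $Y$ bounded and with $Z\in\bS$. The paths of $Y$ on $[0,T]$ are continuous outside a finite set of deterministic times.
\end{theorem}

\subsection{Oscillations with small integrands}

A \emph{profile} is a step function $w$ on $[0,2\pi)$ whose average $\av w$ is zero. Put
\[
\Phi^+_R(y)=\sup\av\Phi(y+w),\qquad \Phi_R^-(y)=\inf\av\Phi(y+w),
\]
where $w$ runs over the profiles with $|w|\le R$. These functions are $L$-Lipschitz in $y$ and monotone in $R$, and $\Phi_R^-\le\Phi\le\Phi^+_R$. Concatenating rescaled profiles produces convex combinations of the averages.

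\begin{lemma}\label{env}
The following limits, as $R\to\infty$, are locally uniform. If $\kappa=\infty$, then $\Phi_R^+\to+\infty$ or $\Phi^-_R\to-\infty$. If $\kappa<\infty$, then $\Phi_R^\pm\to\ell\pm\kappa$ for an affine function $\ell$. Moreover, if $\Phi$ is affine on no interval, then $\Phi^+_R>\Phi_R^-$ everywhere, for every $R>0$.
\end{lemma}

\begin{proof}
By the common Lipschitz bound, each monotone limit $\Phi^\pm$ is finite everywhere or infinite everywhere, and the convergence is locally uniform. Suppose both limits are finite. By concatenation, $\Phi^+$ is concave and $\Phi^-$ is convex. Their difference is concave and nonnegative on $\R$, hence constant. So $\Phi^\pm=\ell\pm\kappa'$ with $\ell$ affine, and $\kappa\le\kappa'$. Conversely, if $|\Phi-\ell_1|\le k$ with $\ell_1$ affine, then $|\Phi^\pm-\ell_1|\le k$. Thus both limits are finite and $\kappa'\le k$.

If $\Phi^+_R(y)=\Phi^-_R(y)$, two-valued profiles give $r\Phi(y-u)+u\Phi(y+r)=(u+r)\Phi(y)$ for $0<u,r\le R$. Then $\Phi$ is affine on $[y-R,y+R]$.
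\end{proof}

The next lemma is the heart of the paper. It says that, up to integrals of small integrands, $\Phi$ can be replaced by any function between $\Phi_R^-$ and $\Phi_R^+$.

\begin{lemma}\label{osc}
Let $(\bar Y,\bar Z,\bar F)$ be admissible on $I=[a,b]$, and let $D\in\bar\cA_a$ and $R>0$. Let $p:I\times\R^2\to\R$ be continuous with $\Phi^-_R(y)\le p(t,y,d)\le\Phi_R^+(y)$. For every $\eps>0$ there are real $A,\tilde A\in\cA_b$ such that $U_t=Q_tA$ and $\tilde U_t=Q_t\tilde A$ vanish at $t=a$ and, for $t\in I$,
\begin{gather}
\|U_t\|_\infty\le R+\eps,\qquad\|U_b\|_\infty\le\eps,\qquad\|Z^A\|_I+\|Z^{\tilde A}\|_I\le\eps,\label{o1}\\
\Big\|\int_a^t\big[\Phi(\bar Y_r+U_r)-p(r,\bar Y_r,D)\big]dr-\tilde U_t\Big\|_\infty\le\eps.\label{o2}
\end{gather}
If $\bar Y_t-\pi_t\xi$ is deterministic, then $Z^A$ and $Z^{\tilde A}$ can be taken bounded.
\end{lemma}

\begin{proof}
It suffices to prove the bounds with $C\eps$ in place of $\eps$, for small $\eps$. By uniform approximation we may assume that the triple is elementary and that $D\in\cA_a$. In the situation of the last assertion we use the approximations from Lemma \ref{xi}, so that the frequencies of $\bar Y$ are bounded in $|\cdot|_\infty$. Put $\bx_t=(t,\bar Y_t,D)$, and let $\mathcal K$ be a compact box containing its values.

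\medskip\noindent\textbf{Step 1. The profile.}
We claim that there is a real function
\[
W(x,\vartheta)=\sum_{0<|j|\le N}W_j(x)e^{ij\vartheta},
\]
with polynomial coefficients $W_j$, such that for $x=(t,y,d)\in\mathcal K$,
\begin{equation}\label{prof}
|W|\le R+\eps,\qquad |\av\Phi(y+W(x,\cdot))-p(x)|\le\eps .
\end{equation}
Each point of $\mathcal K$ has a neighbourhood on which a single profile, bounded by $R$, satisfies the second inequality with $\eps/2$. Take a finite partition of unity $(\chi_i)$ subordinate to these neighbourhoods. Concatenate the corresponding profiles on intervals of lengths $2\pi\chi_i(x)$. The resulting profile satisfies the same inequality and depends continuously on $x$ in $L^1(0,2\pi)$. Its Fej\'er means have average zero, are bounded by $R$, and converge in $L^1$ uniformly in $x$. Approximating their coefficients by polynomials proves the claim.

Choose a real polynomial $\tilde\Phi$ within $\eps$ of $\Phi$ on $\{|y|\le\sup_t\|\bar Y_t\|_\infty+R+1\}$, and write
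\[
\tilde\Phi(y_1+W(x,\vartheta))=\sum_j\Psi_j(y_1,x)e^{ij\vartheta}.
\]
This is a finite sum with polynomial coefficients. By \eqref{prof},
\begin{equation}\label{mean}
|\Psi_0(\bar Y_r,\bx_r)-p(\bx_r)|\le2\eps .
\end{equation}
We now choose a small $\tau$, then a large $M$, then a large $\lambda$. The constants in error terms that are negative powers of $\lambda$ may depend on $\tau$ and $M$. All other constants are independent of the three parameters. Error terms are measured in $L^\infty(\Omega)$, uniformly in time.

\medskip\noindent\textbf{Step 2. Freezing the amplitude.}
Divide $I$ into cells $[s_l,s_{l+1}]$ of length $\tau$, with $s_0=a$. Let $[r]$ be the left endpoint of the cell containing $r$, and put
\[
\Lambda_r=\Psi_0(\bar Y_r,\bx_{[r]})-\Psi_0(\bar Y_r,\bx_r).
\]
This variable need not be small in $L^\infty$. However, its $\cA$-norm and its frequencies are bounded independently of $\tau$. Since $\pi_{[r]}$ is multiplicative, \eqref{good} gives $\pi_{[r]}\Lambda_r=O(\tau^\alpha)$. By Lemma \ref{calc}(ii), $Q_{[r]}\Lambda_r=O(\tau^\alpha)$ as well. Set
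\[
\tilde A_1=\int_I(\Lambda_r-Q_{[r]}\Lambda_r)\,dr .
\]
The operator $Q_t$ annihilates the integrand if $t\le[r]$ and fixes it if $t\ge r$. Hence $Q_a\tilde A_1=0$ and
\begin{equation}\label{freeze}
Q_t\tilde A_1=\int_a^t\Lambda_r\,dr+O(\tau^\alpha).
\end{equation}
On a cell $J$ we have $Z^{\tilde A_1}=\int_JZ^{\Lambda_r}dr$, so $\|Z^{\tilde A_1}\|_J\le C\tau$. Summing the squares over the cells gives $\|Z^{\tilde A_1}\|_I\le C\tau^{1/2}$. If the frequencies of $\bar Y$ are bounded in $|\cdot|_\infty$, then $Z^{\tilde A_1}$ is bounded, because the frequencies of $D$ vanish on $(a,b]$.

\medskip\noindent\textbf{Step 3. Creating and removing the oscillation.}
The function $\varrho(t)=\int_0^{s_1}\phi(t-u)du$ is continuous on $[s_1,b]$ and bounded below by some $\varrho_0>0$. This is where the memory of the noise is used. Choose a $C^1$ function $\nu:[s_1,b]\to[0,M]$ that equals $M$ at the grid points and vanishes outside a set of measure $\tau$. Put
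\[
k=\lambda\one_{[0,s_1]}-\frac{\nu'}{\lambda\varrho}\one_{(s_1,b]},\qquad\vartheta_t=B(P_tk).
\]
For $s_1\le s\le t\le b$ we have $\langle\lambda\one_{[0,s_1]},k\one_{(s,t]}\rangle=\nu(s)-\nu(t)$. Therefore, uniformly for bounded $h$ and $j$,
\begin{equation}\label{var}
\tfrac12\|h+jP_tk\|^2-\tfrac12\|h+jP_sk\|^2=j^2(\nu(s)-\nu(t))+O(\lambda^{-1}).
\end{equation}
For the cells with $l\ge1$ define the real variables
\[
A_l=\sum_je^{-j^2M}W_j(\bx_{s_l})\,\ee(jP_{s_{l+1}}k),\qquad A=\sum_{l\ge1}(A_l-Q_{s_l}A_l).
\]
The frequencies of $W_j(\bx_{s_l})$ vanish after $s_l$. So for $t\in[s_l,s_{l+1}]$, \eqref{var} gives
\begin{equation}\label{wave}
Q_tA_l=\sum_je^{-j^2\nu(t)}W_j(\bx_{s_l})e^{ij\vartheta_t}+O(\lambda^{-1}).
\end{equation}
Inside this cell the frequencies of $A_l$ take the values $jk(t)=O(\lambda^{-1})$. Thus $Z^A_t=Z^{A_l}_t=O(\lambda^{-1})$ there. On the first cell, $U$ and $Z^A$ vanish.

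At both endpoints of a cell, \eqref{wave} is $O(e^{-M})+O(\lambda^{-1})$. Consequently, up to an error $O(e^{-M}/\tau)+O(\lambda^{-1})$, the variable $U_b$ vanishes and $U_t$ equals the sum in \eqref{wave}. That sum is the heat semigroup of the circle applied to $W(\bx_{s_l},\cdot)$, so it is bounded by $R+\eps$. It equals $W(\bx_{[t]},\vartheta_t)$ when $\nu(t)=0$.

\medskip\noindent\textbf{Step 4. Absorbing the oscillating drift.}
For $r\in[s_1,b]$ let
\[
G_r=\sum_{j\ne0}\Psi_j(\bar Y_r,\bx_{[r]})e^{ij\vartheta_r}=\sum_{j\ne0}\int\ee(h)\,m_{r,j}(dh),
\]
and let $G_r=0$ for $r<s_1$. The measures $m_{r,j}$ have bounded total variation. Their frequencies vanish after $r$ and stay within a bounded $L^2$ distance of $j\lambda\one_{[0,s_1]}$ as $\lambda\to\infty$. Define the real variable
\[
\tilde G_r=\sum_{j\ne0}\int e^{-\|h\|^2/2}\,\cE\big(h-j\lambda^{-1/2}\one_{(r,b]}\big)\,m_{r,j}(dh).
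\]
Then $Q_r\tilde G_r=G_r$. For $t\in[r,b]$ and these frequencies $h$,
\[
\tfrac12\|h-j\lambda^{-1/2}\one_{(r,t]}\|^2-\tfrac12\|h\|^2=-j^2\lambda^{1/2}\int_r^t\varrho(u)\,du+O(\lambda^{-1/2}).
\]
So for $t>r$ and large $\lambda$ we have $\|Q_t\tilde G_r\|_\infty\le Ce^{-\varrho_0\sqrt\lambda\,(t-r)}$ and $Z^{\tilde G_r}_t=O(\lambda^{-1/2})$. Put $\tilde A_2=\int_{s_1}^b(G_r-\tilde G_r)dr$. Since $Q_t(G_r-\tilde G_r)=0$ for $t\le r$, we get $Q_a\tilde A_2=0$ and
\begin{equation}\label{damp}
Q_t\tilde A_2=\int_a^tG_r\,dr+O(\lambda^{-1/2}),\qquad Z_t^{\tilde A_2}=O(\lambda^{-1/2}).
\end{equation}

Take $\tilde A=\tilde A_1+\tilde A_2$. With the parameters chosen in the stated order, \eqref{o1} follows. Outside a set of times of measure $2\tau$, Step 3 and \eqref{mean} give
\[
\big\|\Phi(\bar Y_r+U_r)-p(\bx_r)-\Lambda_r-G_r\big\|_\infty\le C\eps .
\]
On the exceptional set, the left side is bounded independently of the parameters. Now \eqref{o2} follows from \eqref{freeze} and \eqref{damp}.
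\end{proof}

\subsection{Reaching the terminal value exactly}

Let $0\le a<b\le T$. In this subsection $\Theta$ is a \emph{given} process on $[a,b]$. Its first two components depend only on the independent copy and have finite norm $\|\cdot\|_{[a,b]}$. Its last two components belong to $\bS$. Write
\[
F_t(Y,Z)=\E'[f(t,X_t,Y'_t,Z'_t,Y_t,Z_t,\Theta_t)].
\]
By Lemma \ref{closure}, $F(Y,Z)\in\bS$ whenever $Y,Z\in\bS$.

\begin{proposition}\label{steer}
Let $(\bar Y,\bar Z,\bar F)$ be admissible on $[a,b]$. Let $a=t_0<t_1<\cdots$ increase to $b$, and put $I_n=[t_n,t_{n+1}]$ and $\tau_n=|I_n|$. Suppose that there are bounded positive sequences $R_n,\gamma_n,\Delta_n$ and continuous functions $p_n$ such that
\begin{gather}
\Phi^-_{R_n}(\bar Y_t)+\gamma_n\le p_n(t,\bar Y_t)\le\Phi^+_{R_n}(\bar Y_t)-\gamma_n,\qquad t\in I_n,\label{s1}\\
\int_{I_n}\big\|F_t(Y,\bar Z)-\Phi(Y_t)+p_n(t,\bar Y_t)-\bar F_t\big\|_\infty dt\le\Delta_n\tau_n\quad\text{for all }Y\in\bS,\label{s2}\\
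e^{L\tau_n}(\Delta_n+L\gamma_n\tau_n)\tau_n<\gamma_{n+1}\tau_{n+1}.\label{s3}
\end{gather}
Then for every $D_0\in\bar\cA_a$ with $\|D_0\|_\infty\le\gamma_0\tau_0$ there are $Y,Z\in\bS$ with $Y_a=\bar Y_a+D_0$ and
\[
Y_t=\bar Y_b+\int_t^bF_r(Y,Z)\,dr-\int_t^bZ_r\,dB_r,\qquad t\in[a,b].
\]
The process $Y$ is bounded and is continuous on $[a,b)$. Moreover $\sup_{t\in I_n}\|Y_t-\bar Y_t\|_\infty\le R_n+o(1)$. If $\bar Y_t-\pi_t\xi$ is deterministic, then $Z-\bar Z$ can be taken bounded.
\end{proposition}

\begin{proof}
Suppose that $(Y,Z)$ has been constructed up to $t_n$, and that $D=Y_{t_n}-\bar Y_{t_n}\in\bar\cA_{t_n}$ satisfies $\|D\|_\infty\le\gamma_n\tau_n$. Let $p(t,y,d)$ be the point of $[\Phi^-_{R_n}(y),\Phi^+_{R_n}(y)]$ nearest to $p_n(t,y)+d/\tau_n$. By \eqref{s1},
\[
p(t,\bar Y_t,D)=p_n(t,\bar Y_t)+D/\tau_n .
\]
Apply Lemma \ref{osc} on $I_n$ with some $\eps\le2^{-n}$, and put $Z=\bar Z+Z^A+Z^{\tilde A}$ there. Let $Y$ solve the forward equation $dY=-F(Y,Z)dt+Z\,dB$ on $I_n$, that is,
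\[
Y_t=\bar Y_t+D+U_t+\tilde U_t+\int_{t_n}^t\big[\bar F_r-F_r(Y,Z)\big]dr .
\]
By (H3), the Picard iterates converge for $\sup_t\|\cdot\|_\infty$. By Lemma \ref{closure}, the limit is continuous, belongs to $\bS_u$, and satisfies $Y_t\in\bar\cA_t$.

Put $\rho_t=Y_t-\bar Y_t-U_t-D(t_{n+1}-t)/\tau_n$. Then
\begin{align*}
\rho_t={}&\tilde U_t-\int_{t_n}^t\big[\Phi(\bar Y_r+U_r)-p(r,\bar Y_r,D)\big]dr+\int_{t_n}^t\big[\Phi(\bar Y_r+U_r)-\Phi(Y_r)\big]dr\\
&-\int_{t_n}^t\big[F_r(Y,Z)-\Phi(Y_r)+p_n(r,\bar Y_r)-\bar F_r\big]dr .
\end{align*}
We use \eqref{o1}, \eqref{o2}, \eqref{s2} and the Lipschitz condition in $(z',z)$ to get
\[
\|\rho_t\|_\infty\le C\eps+(\Delta_n+L\gamma_n\tau_n)\tau_n+L\int_{t_n}^t\|\rho_r\|_\infty dr .
\]
For small $\eps$, Gronwall's lemma and \eqref{s3} give $\|\rho_t\|_\infty+\eps\le\gamma_{n+1}\tau_{n+1}$. Hence $\|Y_{t_{n+1}}-\bar Y_{t_{n+1}}\|_\infty\le\gamma_{n+1}\tau_{n+1}$, and the induction continues. On $I_n$ we also have
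\[
\|Y_t-\bar Y_t\|_\infty\le R_n+\gamma_n\tau_n+\gamma_{n+1}\tau_{n+1}.
\]

Thus $Y$ is bounded, $Y,Z\in\bS$, and $Y_{t_n}\to\bar Y_b$ in $L^2(\Omega)$. Put $Y_b=\bar Y_b$. For $t<b$, the right side of
\[
\int_t^{t_n}Z\,dB=Y_{t_n}-Y_t+\int_t^{t_n}F_r(Y,Z)\,dr
\]
converges in $L^2(\Omega)$, and $Z\one_{[t,t_n]}\to Z\one_{[t,b]}$ in $L^2(\Omega;\cH)$. The equation follows because the divergence is closed.

In the situation of the last assertion, the three integrands in the proof of Lemma \ref{osc} are uniformly $O(\tau)$, $O(\lambda^{-1})$ and $O(\lambda^{-1/2})$. So we can arrange $|Z-\bar Z|\le1$ on every $I_n$.
\end{proof}

It remains to find the reference triple. From now on $\ell$ is the affine function of Lemma \ref{env} if $\kappa<\infty$, and $\ell=0$ if $\kappa=\infty$.

\begin{lemma}\label{relax}
Let $0<\gamma<\kappa$, let $(\Xi,Z^\circ,F^\circ)$ be admissible on $[a,b]$, and let $G\in\cP$. By adding an elementary triple with terminal value $0$, one can obtain an admissible triple $(\bar Y,\bar Z,\bar F)$ such that, for some $R>0$ and some continuous $p$,
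\[
\Phi_R^-(\bar Y_t)+\gamma\le p(t,\bar Y_t)\le\Phi_R^+(\bar Y_t)-\gamma,\qquad \bar F_t-p(t,\bar Y_t)=F^\circ_t-\ell(\Xi_t)+G_t .
\]
If $\kappa=\infty$ and $G=0$, then $\bar Y-\Xi$ is deterministic and $\bar Z=Z^\circ$.
\end{lemma}

\begin{proof}
Let $c$ be the slope of $\ell$, and put $\Pi_t=\int_t^be^{c(r-t)}Q_tG_r\,dr$. By Fubini's theorem, $\Pi_t=Q_t\int_t^b(c\Pi_r+G_r)dr$. So $\Pi$ belongs to the elementary triple with terminal value $0$ and drift $c\Pi+G$.

If $\kappa<\infty$, take $\bar Y=\Xi+\Pi$ and $p=\ell$. Since $\bar Y$ is bounded, the inequalities hold for large $R$ by Lemma \ref{env}.

Suppose that $\Phi_R^+\to\infty$. Let $N=\sup_t\|\Xi_t+\Pi_t\|_\infty$, and solve $-u'=\Phi(u)+LN+\gamma$ with $u(b)=0$. Take $\bar Y=\Xi+\Pi+u$ and $p(t,y)=-u'(t)$. Then $p\ge\Phi(\bar Y)+\gamma\ge\Phi_R^-(\bar Y)+\gamma$, and the upper inequality holds for large $R$. If instead $\Phi^-_R\to-\infty$, use $-u'=\Phi(u)-LN-\gamma$.
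\end{proof}

\subsection{Proof of Theorem \ref{main}}

We construct the solution backwards from $b=T$, on finitely many intervals $[a,b]$ of length at most $\delta_0$. On such an interval, $\Theta$ is determined by the part of the solution already constructed. By (H1) and Lemma \ref{closure}, it has the properties required in Section 3.2.

We use the partition $t_n=b-(b-a)q^n$ with $0<q<1$, and constant sequences $R_n=R$, $\gamma_n=\gamma$, $\Delta_n=\Delta$. If $\Delta<\gamma$, then \eqref{s3} holds as soon as $q$ is close enough to $1$. How close depends only on $L$, $T$, $\Delta$ and $\gamma$.

\medskip\noindent\textbf{Case (a).}
Take $a=(b-\delta_0)^+$. Assume inductively that $Y$ and $Z$ are bounded after $b$, and that $Y_b-\pi_b\xi$ is a constant $c_b$. Let $(\Xi,Z^\circ,F^\circ)=(\pi\xi+c_b,Z^*,F^*)$. The processes $X$, $\Theta$, $Z^*$ and $F^*$ are bounded. So by (H4)(a) there is $\Delta>0$ such that
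\[
|F_t(Y,Z^*)-\Phi(Y_t)-F^*_t|\le\Delta\qquad\text{for all }Y\in\bS .
\]
Apply Lemma \ref{relax} with $\gamma=\Delta+1$ and $G=0$. Then \eqref{s1} and \eqref{s2} hold. Proposition \ref{steer}, with a constant $D_0$, extends the solution to $[a,b]$ and preserves the induction hypothesis.

\medskip\noindent\textbf{Case (b).}
Put $\beta_t=\E'[\psi(t,X_t,\Theta_t)]$, which is known on $[(b-\delta_0)^+,b]$. The induction hypothesis is that $b$ is regular for $\beta$, and that $Y_b\in\cA_b$ if $b<T$. It holds for $b=T$, by (H2) and the last assertion of Lemma \ref{closure}. If $b\le\delta_0$, take $a=0$. Otherwise choose $a\in(b-\delta_0,b-\delta_0/2)$ regular for $\beta$. Let
\begin{equation}\label{ref}
(\Xi,Z^\circ,F^\circ)=(\pi\xi,Z^*,F^*)\ \text{ if }b=T,\qquad(\Xi,Z^\circ,F^\circ)=(QY_b,Z^{Y_b},0)\ \text{ if }b<T.
\end{equation}
Let $\kappa_0=\sup|f-\Phi-\psi|$. Choose $\kappa_0<\Delta<\gamma<\kappa$, and then $q$ so that \eqref{s3} holds. The time $b$ is regular for $\beta+\ell(\Xi)-F^\circ$, and $\tau_n=(1-q)(b-t_n)$. So \eqref{reg} provides $G\in\cP$ with
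\[
\int_{I_n}\|\beta_t+\ell(\Xi_t)-F^\circ_t-G_t\|_\infty dt\le(\Delta-\kappa_0)\tau_n\qquad\text{for all }n .
\]
Apply Lemma \ref{relax} with this $G$. Then \eqref{s1} holds. The process in \eqref{s2} equals
\[
\big[F_t(Y,\bar Z)-\Phi(Y_t)-\beta_t\big]+\big[\beta_t+\ell(\Xi_t)-F^\circ_t-G_t\big],
\]
so \eqref{s2} holds too. Apply Proposition \ref{steer}. Since $\bar Y_a\in\bar\cA_a$, we can choose $D_0$ so that $Y_a\in\cA_a$. This preserves the induction hypothesis.

\medskip
In both cases the last interval has $a=0$. There $\bar Y_0$ is a constant, and $D_0$ may be any constant in $[-\gamma\tau_0,\gamma\tau_0]$. This gives the interval of initial values. \qed

\section{Continuous solutions}

In Theorem \ref{main} the amplitude of the oscillations does not tend to zero at the right endpoint of a step. If $\Phi$ is nonlinear at every scale, we can make it do so.

\begin{theorem}\label{cont}
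Assume {\rm(H1)--(H3)}, with $f=\Phi(y)+\psi(t,x,v)$, where $\Phi$ is affine on no interval. Then the conclusion of Theorem \ref{main} holds with $Y$ continuous on all of $[0,T]$.
\end{theorem}

\begin{proof}
Decrease $\delta_0$ so that $4L\delta_0\le1$. We use the induction of Case (b), with the triple \eqref{ref} and $q=1/2$. Then $L\tau_n\le1/8$. It suffices to verify the hypotheses of Proposition \ref{steer} with $\bar Y_b=\Xi_b$ and $R_n\to0$. Indeed, $Y-\bar Y$ then tends to zero uniformly as $t\uparrow b$.

Let $J=\{|y|\le1+\sup_t\|\Xi_t\|_\infty\}$. For $j\ge1$ put
\[
r_j=\tfrac12(\Phi^+_{1/j}+\Phi^-_{1/j}),\qquad \mu_j=1\wedge\tfrac14\min_J(\Phi^+_{1/j}-\Phi^-_{1/j}).
\]
By Lemma \ref{env}, $\kappa>\mu_1\ge\mu_2\ge\dots>0$. The time $b$ is regular for $\beta+r_j(\Xi)-F^\circ$. So there is $G^j\in\cP$ with
\begin{equation}\label{c1}
\int_{I_n}\|\beta_t+r_j(\Xi_t)-F^\circ_t-G^j_t\|_\infty dt\le\frac{\mu_{j+1}}{16}\,\tau_n\qquad\text{for all }n .
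\end{equation}
Next choose integers $1\le n_1<n_2<\cdots$, and put $b_j=t_{n_j}$. Consider the elementary triple on $[a,b]$ with terminal value $0$ and drift $G^j\one_{[b_j,b_{j+1})}$. It vanishes after $b_{j+1}$. By Lemma \ref{calc}(ii), its norm is at most $C_j(b-b_j)^{1/2}$, where $C_j$ does not depend on the integers chosen. Take $n_j$ so large that
\[
C_j(b-b_j)^{1/2}\le\frac{2^{-j}\mu_{j+1}}{16L},\qquad L\tau_{n_j}\le\frac{\mu_{j+1}}8 .
\]
Adding all these triples to \eqref{ref} gives an admissible triple $(\hat Y,\hat Z,\hat F)$ with $\hat Y_b=\Xi_b$. On $[b_j,b_{j+1})$ it satisfies
\begin{equation}\label{c2}
\hat F=F^\circ+G^j,\qquad \|\hat Y_t-\Xi_t\|_\infty\le\frac{\mu_{j+1}}{16L}.
\end{equation}

On $[b_1,b]$ we take this triple as $(\bar Y,\bar Z,\bar F)$. For $n_j\le n<n_{j+1}$ put
\[
R_n=1/j,\qquad p_n=r_j,\qquad\gamma_n=\mu_j,\qquad\Delta_n=\mu_{j+1}/8 .
\]
Then \eqref{s1} holds because $\hat Y_t\in J$. Since $F_t(Y,\bar Z)-\Phi(Y_t)=\beta_t$ and $r_j$ is $L$-Lipschitz, \eqref{s2} follows from \eqref{c1} and \eqref{c2}.

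On $[a,b_1]$ apply Lemma \ref{relax} to $(\hat Y,\hat Z,\hat F)$ with $\gamma=\mu_1$. For the finitely many $n<n_1$, use the resulting $R$ and $p$, and put $\gamma_n=\mu_1$ and $\Delta_n=\mu_1/8$. Then \eqref{s1} holds. So does \eqref{s2}, provided $G$ is close enough to $\beta+\ell(\hat Y)-\hat F$ in $\bS$. The added elementary triple has terminal value $0$ at $b_1$. Hence the two pieces form one admissible triple on $[a,b]$.

For every $n$ we have $\Delta_n+L\gamma_n\tau_n\le\gamma_{n+1}/4$. Since $e^{L\tau_n}<2$ and $\tau_{n+1}=\tau_n/2$, this gives \eqref{s3}.
\end{proof}

\section{The affine case}

In this section $f=cy+c_0+\psi(t,x,v)$, and $\beta_t=\E'[\psi(t,X_t,\Theta_t)]$ as before. Part (i) below is the known uniqueness for linear equations \cite[Theorem 3.8]{BV}, applied step by step. We include the argument because part (ii) uses its formula.

\begin{theorem}\label{aff}
Assume {\rm(H1)}, and let $c,c_0\in\R$.
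\begin{itemize}
\item[\rm(i)] Under {\rm(H2)} and {\rm(H3)}, equation \eqref{eq} has at most one solution.
\item[\rm(ii)] Let $\eps>0$. Take $X_t=\cos B_t$, $g_t=\cos B_t$, $\tilde g=0$ and $\xi=\cos B_T$. Let $\psi$ be a smooth compactly supported function of $(x,v_3)$ that equals $\eps e^{x+v_3}$ on $[-1,1]^2$. Then \eqref{eq} has no solution.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(Y,Z)$ be a solution, let $t\le b\le T$ and let $k\in\cH$. Put $\rho=\cE(-P_t^*k)$, where $P_t^*$ is the adjoint in $\cH$ given by Proposition \ref{known}(i). For $s\in[t,b]$ we have $P_t(Z\one_{[s,b]})=0$, so $\E[\rho\int_s^bZ\,dB]=0$ by duality. Also $\E[\rho|\cF_t]=\E[\cE(-k)|\cF_t]$, since $k-P_t^*k$ is orthogonal to all functions supported in $[0,t]$. Solving the linear equation for $s\mapsto\E[Y_s\rho]$, we obtain
\begin{equation}\label{lin}
\E[Y_t\,\cE(-k)]=e^{c(b-t)}\E[Y_b\rho]+\int_t^be^{c(r-t)}\big(c_0+\E[\beta_r\rho]\big)dr .
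\end{equation}

(i) Suppose that two solutions have the same $Y_b$ and agree after $b$. Then they have the same $\beta$ on $[(b-\delta_0)^+,b]$. By \eqref{lin} they have the same $Y$ there. The difference $V$ of their second components satisfies $\int_s^bV\,dB=0$ for all $s$ in this interval. Test this against $\cE(k)$, where $k$ is a strictly positive step function with rational values and jump times. We get $\hat k(r)\E[V_r\cE(k)]=0$ for a.e.\ $r$, and $\hat k>0$. By continuity and analyticity in the values of $k$, the identity $\E[V_r\cE(k)]=0$ extends to all step functions with rational jump times. So $V=0$. Finitely many such steps prove (i).

(ii) Let $T_*=\max(T/2,T-\delta_0)$. For $r\in(T_*,T)$ put $h_r=\cR_r\one_{[0,r+\delta(r)]}$. By \eqref{gauss},
\[
\beta_r=\eps\exp\big(\cos B_r+a_r\cos B(h_r)\big),\qquad e^{-S^{2H}/2}\le a_r\le1 .
\]
Choose an integer $N$ with $N(T/2)^{2H-1}>2S^{2H-1}$, and put $u_r=N\one_{[0,r]}-h_r$.

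We first show that truncation increases the norm of $u_r$. By Proposition \ref{known}(ii), $h_r\ge0$ and $h_r(t)\to\infty$ as $t\uparrow r$. Since $\cR_r$ is an orthogonal projection in $\cH$, for a.e.\ $t<r$,
\[
\int_0^t\phi(t-s)h_r(s)ds\le\int_0^r\phi(t-s)h_r(s)ds=\int_0^{r+\delta(r)}\phi(t-s)ds\le2HS^{2H-1}.
\]
As $\int_0^t\phi(t-s)ds=Ht^{2H-1}$, it follows that $\int_0^t\phi(t-s)u_r(s)ds>0$ for a.e.\ $t\in(T/2,r)$. On the other hand, $u_r(t)<0$ for $t$ near $r$. Hence the derivative $2u_r(t)\int_0^t\phi(t-s)u_r(s)ds$ of $\|P_tu_r\|^2$ is negative there, and
\[
\|P_tu_r\|>\|u_r\|\qquad\text{for all }t<r\text{ close to }r .
\]
For such $t$, the quantity
\[
\Gamma(r,t,k)=\langle P_tu_r,k\rangle-\tfrac12\|u_r\|^2-\tfrac12\|k\|^2
\]
is positive for $k$ near $P_tu_r$. Let $t$ and $k$ range over countable dense sets. We find $t\in(T_*,T)$, $k\in\cH$, $\mu>0$ and a set $E\subset(t,T)$ of positive measure such that $\Gamma(r,t,k)\ge\mu$ for all $r\in E$.

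Expanding the exponential writes $\beta_r$ as an absolutely convergent series of terms $\ee(h)$ with nonnegative coefficients. The coefficient of $\ee(nu_r)$ is at least
\[
\eps\,\frac{2^{-nN}}{(nN)!}\,\frac{(a_r/2)^n}{n!}\ge e^{-Cn\log n},\qquad n\ge2 .
\]
Use \eqref{lin} with $b=T$ and with $nk$ in place of $k$. By \eqref{gauss}, every term coming from $\xi$ or from $\beta_r$ is nonnegative. Keep only the terms $\ee(nu_r)$ with $r\in E$, and divide by $|\cE(-nk)|=e^{n^2\|k\|^2/2}$. This gives
\[
\E|Y_t|\ge e^{-|c|T}|E|\,e^{\mu n^2-Cn\log n}-|c_0|Te^{|c|T}.
\]
The right side tends to infinity with $n$. This is a contradiction, since \eqref{eq} implies $Y_t\in L^2(\Omega)$.
\end{proof}

\begin{corollary}\label{dich}
Assume {\rm(H1)} and let $\Phi$ be Lipschitz. Consider \eqref{eq} with $f=\Phi(y)+\psi(t,x,v)$, where $\psi$ satisfies {\rm(H3)} and the data satisfy {\rm(H2)}. The following are equivalent.
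\begin{itemize}
\item[\rm(i)] $\Phi$ is not affine.
\item[\rm(ii)] For every $\psi$ and all data there is a solution.
\item[\rm(iii)] For every $\psi$ and all data there is a continuum of solutions.
\item[\rm(iv)] For some $\psi$ and some data there are two different solutions.
\end{itemize}
\end{corollary}

\begin{proof}
If $\Phi$ is not affine, then $\kappa(\Phi)>0$ by Lemma \ref{env}, so (H4) holds. Theorem \ref{main} gives (iii), which implies (ii) and (iv). If $\Phi$ is affine, Theorem \ref{aff} excludes (ii) and (iv).
\end{proof}

\begin{remark}
The strict inequality in (H4)(b) cannot be relaxed. If $\kappa(\Phi)<\infty$, take $f=\ell(y)+\psi$, with $\ell$ from Lemma \ref{env} and $\psi$ from Theorem \ref{aff}(ii). Then $\sup|f-\Phi-\psi|=\kappa(\Phi)$, and there is no solution. On the other hand, adding $\eps'\sin y$ to this generator, with any $\eps'\ne0$, produces solutions with bounded continuous $Y$, by Theorem \ref{cont}.
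\end{remark}

\begin{remark}
The example in Theorem \ref{aff}(ii) has smooth coefficients and satisfies the Lipschitz conditions of \cite{WS,DWS}, with $\eta=B$. Its proof uses the equation only on $[T/2,T]$, where the weighted norms of those papers are equivalent to ours. Therefore \cite[Theorem 3.2]{WS} and \cite[Theorem 3.3]{DWS} do not hold for all generators allowed by those Lipschitz conditions. The example does not concern generators in which the future enters only through the independent copy.
\end{remark}

\begin{remark}
Our solutions are adapted solutions in the divergence sense. We do not claim that they are functions of $(t,\eta_t)$, or that $Z$ lies in the Malliavin space $\mathbb L^{1,2}_H$ used in \cite{HP,MN}. So there is no conflict with the uniqueness theorems of those papers. Unbounded data, and anticipation times that approach zero, are not treated here.
\end{remark}

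\end{document}
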